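# Partially covering with edges: below 8/3, and with many budgets

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the generalized partial edge dominating set problem, every edge of an $n$-vertex graph has a cost and a penalty. The task is to buy a cheapest set of edges such that the penalties of the undominated edges fit within a budget. Parekh gave an $8/3$-approximation. We give a randomized polynomial-time algorithm with ratio $8/3-\Omega(1/\sqrt{\log n})$ for arbitrary non-negative costs and penalties.

The same ratio holds for $r$ simultaneous budgets, all respected exactly. If the penalties are integers of size at most $W$, the running time is $(r\log(nW))^{O(r)}$ times a polynomial. This is polynomial for every fixed $r$. For polynomially bounded $W$ it is fixed-parameter in $r$, and remains polynomial up to $r=O(\log n/\log\log n)$. For polynomially bounded $W$ we also obtain a randomized $(2+\varepsilon)$-approximation for weighted vertex cover with $r$ budgets, in time fixed-parameter in $r$ and $1/\varepsilon$.

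**Keywords:** edge dominating set, partial cover, colorful cover, semidefinite program, parameterized approximation

## 1 Introduction

**Edge dominating set.** An edge dominates itself and all edges that share an endpoint with it. The edge dominating set problem (EDS) asks for a cheapest set of edges dominating the whole graph. Carr, Fujito, Konjevod and Parekh [11] approximated it within $2.1$ by rounding a linear program to an edge cover instance. Fujito and Nagamochi [16] and Parekh [22] lowered the ratio to $2$.

In $\{0,1\}$-EDS only a prescribed set of edges has to be dominated. Berger, Fukunaga, Nagamochi and Parekh [9] obtained the ratio $8/3$ for this problem, which equals the integrality gap of its natural linear relaxation.

**Partial cover problems.** In the generalized partial edge dominating set problem (GPEDS) the solution itself chooses which edges to leave undominated, subject to a budget on their penalties. Parekh [23] proved that the ratio $8/3$ extends to GPEDS. This is the work closest to ours, and we know of no published improvement on it.

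Semidefinite programming has given lower-order savings for related problems. Karakostas [20] obtained the ratio $2-\Omega(1/\sqrt{\log n})$ for vertex cover. Halperin and Srinivasan [18] obtained a ratio below $2$ for partial vertex cover, in terms of the maximum degree.

More recent work imposes $r$ budgets at once, for example one for each color class of the elements. The general framework of Chekuri et al. [12] gives an $O(\log r)$-approximation for GPEDS with $r$ budgets. For fixed $r$, the theorem of Bajpai, Chekuri and Kulkarni [4] gives $(1+\varepsilon)\frac{e}{e-1}(1+\frac83)$, which is about $5.8$.

For vertex cover with $r$ budgets, introduced by Bera et al. [8], Bandyapadhyay, Banik and Bhore [5] obtain $2+\varepsilon$ for unit weights in time $n^{O(r/\varepsilon)}$. Dabas, Khuller and Rivkin [13] obtain $2$ for general weights in time $n^{O(r)}$. These constant-factor algorithms enumerate part of an optimal solution, so the exponent of $n$ grows with $r$.

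**Our results.** We give a randomized $(8/3-\Omega(1/\sqrt{\log n}))$-approximation for GPEDS with $r$ budgets (Theorem 8). The hidden constant does not depend on $r$. For integer penalties at most $W$ and input length $\ell$, the running time is
$$(r\log(nW))^{O(r)}\,\ell^{O(1)}.$$
This strengthens the theorem of [23] in two ways.

* For $r=1$, the ratio is strictly below $8/3$, in polynomial time and with no restriction on costs or penalties. The same ratio follows for $\{0,1\}$-EDS and prize collecting EDS.
* Further budgets cause no loss in the ratio. The time is polynomial for every fixed $r$, and it is $r^{O(r)}\ell^{O(1)}$ when $W\le n^{O(1)}$.

On bipartite graphs, and for weighted vertex cover with $r$ budgets, the method gives the ratio $2+\varepsilon$ in time $(r/\varepsilon)^{O(r/\varepsilon)}(\log(nW))^{O(r)}\ell^{O(1)}$ (Corollary 12).

Unlike the algorithm of [23], ours is randomized. Its saving over $8/3$ tends to zero as $n$ grows, and its running time is superpolynomial in $r$. Section 5 explains why these last two features should be expected.

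## 2 Generalized partial edge dominating set

Let $G=(V,E)$ be a simple graph with $n\ge2$ vertices, none of them isolated. We write $\delta(v)$ for the set of edges at $v$, and $\Gamma(S)$ for the set of edges with at least one endpoint in $S\subseteq V$. For $F\subseteq E$, let $V(F)$ be its set of endpoints and let $\Gamma(F)=\Gamma(V(F))$. For a vector $a$ we write $a(X)=\sum_{j\in X}a_j$.

An instance has costs $c\in\mathbb Q_+^E$, penalties $p^1,\dots,p^r\in\{0,\dots,W\}^E$ with $W\ge1$, and budgets $\pi_1,\dots,\pi_r\in\mathbb Z_+$. A set $F\subseteq E$ is *feasible* if
$$p^i(E\setminus\Gamma(F))\le\pi_i\qquad(i=1,\dots,r).$$
Equivalently, $p^i(\Gamma(F))\ge P_i:=p^i(E)-\pi_i$ for all $i$. The least cost of a feasible set is $OPT$. Rational penalties are handled by clearing denominators, which leaves $\log W$ polynomial in the input length.

We first suppose that we may buy edges only from a feasible set $E_0\subseteq E$, each of whose edges costs at most $\gamma>0$. The relaxation has a unit vector $\xi_0$ and a unit vector $\xi_v$ for each vertex, with $\xi_v=-\xi_0$ for $v\notin V(E_0)$. It also has variables $x_e$, with $x_e=0$ outside $E_0$. Put
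$$y_v=\tfrac12(1+\xi_0\cdot\xi_v),\qquad z_{uv}=\tfrac14(\xi_0-\xi_u)\cdot(\xi_0-\xi_v).$$
The program is
$$
\begin{aligned}
\text{Minimize}\quad & c\cdot x &&\text{(SDP)}\\
\text{subject to}\quad & \textstyle\sum_{e\in E} p^i_ez_e\le\pi_i+\frac12 && i=1,\dots,r\\
& x(\delta(v))\ge y_v && v\in V\\
& 0\le x_e\le 2 && e\in E_0\\
& \|a-a''\|^2\le\|a-a'\|^2+\|a'-a''\|^2 && a,a',a''\in\{\pm\xi_j: j\in V\cup\{0\}\}.
\end{aligned}
$$
A feasible set $L\subseteq E_0$ gives a solution of value $c(L)$: let $x$ be its incidence vector, and take $\xi_v=\xi_0$ on $V(L)$ and $\xi_v=-\xi_0$ elsewhere. The triangle inequalities with middle points $\xi_0$ and $-\xi_0$ give
$$z_{uv}\ge\max\{0,\;1-y_u-y_v\}.\tag{1}$$

The extra $\frac12$ in the budgets takes care of numerical precision. Use as coordinates $x$ and the off-diagonal Gram entries indexed by $\{0\}\cup V(E_0)$. Around the point given by $x=\mathbf 1$ and the identity matrix there is a ball of inverse polynomial radius that satisfies all constraints except possibly the budgets. Shrinking this ball towards an integral solution gives a feasible ball of radius $2^{-\mathrm{poly}}$. Hence the ellipsoid method finds, in polynomial time, an exactly feasible rational solution whose value is within $\gamma$ of the optimum. Fix such a solution.

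**An outline of our method.** Following [23], we assign every edge to one endpoint and then solve a partial edge cover problem. In [23] the first step loses a factor $2$ and the second a factor $4/3$. We account for these losses vertex by vertex. Both are tight only at vertices with $y_v\approx\frac12$ that must be covered almost completely. If such vertices carry nearly all of the cost, the geometry of (SDP) lets us lower the requirement on a constant fraction of them. This use of the geometry comes from Karakostas [20].

The rounding has an additive error of $O(r\gamma)$. The usual remedy is to enumerate the $O(r)$ most expensive edges of an optimum, which takes time $n^{O(r)}$. We instead find substitutes for these edges at twice their cost. The difference between $2$ and $8/3$ then pays for the additive error.

**Generalized partial edge cover.** In this problem (GPEC) the penalties $\bar p^1,\dots,\bar p^r\ge0$ are on the vertices. A set $F\subseteq E_0$ is a solution if $\bar p^i(V\setminus V(F))\le\bar\pi_i$ for all $i$. We use the following relaxation, in which $q_v$ is the extent to which $v$ is covered and $\bar x$ is zero outside $E_0$.
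$$
\begin{aligned}
\text{Minimize}\quad & c\cdot\bar x &&\text{(GPEC)}\\
\text{subject to}\quad & \textstyle\sum_{v\in V}\bar p^i_v(1-q_v)\le\bar\pi_i && i=1,\dots,r &&(2)\\
& \bar x(\Gamma(U))\ge q(U)-\tfrac{|U|-1}{2} && U\subseteq V,\ |U|\text{ odd} &&(3)\\
& \bar x\ge0,\quad q\in[0,1]^V.
\end{aligned}
$$

**Constructing a feasible GPEC solution.** Let $\omega_v=\sum_{e\in\delta(v)}c_ex_e$, so that $\omega(V)=2\,c\cdot x$.

**Lemma 1.** *Suppose that $q\in[0,1]^V$ and $\beta\in\mathbb R^V$ satisfy, for every $v$,*
$$\beta_v\ge\tfrac76,\qquad q_v\le\tfrac73y_v,\qquad q_v-\tfrac13\le\beta_vy_v.\tag{4}$$
*Then $\bar x_{uv}=(\beta_u+\beta_v)x_{uv}$ satisfies (3), and $c\cdot\bar x=\sum_v\beta_v\omega_v$.*

*Proof.* For $U=\{v\}$ we have $\bar x(\delta(v))\ge\frac73y_v\ge q_v$. For $|U|\ge3$,
$$\bar x(\Gamma(U))\ge\sum_{v\in U}\beta_v\,x(\delta(v))\ge q(U)-\frac{|U|}3\ge q(U)-\frac{|U|-1}2 .$$
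The formula for the cost follows by collecting the terms of each vertex. □

We need the structure theorem of Arora, Rao and Vazirani [3], in the symmetric form of Agarwal, Charikar, Makarychev and Makarychev [1].

**Theorem 2** ([1, 3]). *There are absolute constants $b_0,b_1>0$ with the following property. Let $a_1,\dots,a_M$ be unit vectors, not necessarily distinct, and put $a_{-j}=-a_j$. Suppose that the squared distances among these $2M$ points satisfy the triangle inequality. Then a randomized polynomial-time algorithm finds, with probability at least $\frac12$, a set $J\subseteq\{\pm1,\dots,\pm M\}$ such that $|J|\ge b_0M$ and $\|a_j-a_{-j'}\|^2\ge b_1/\sqrt{\log (2M)}$ for all $j,j'\in J$.*

Fix a rational constant $b$ with $0<b\le\min\{1,b_0/4\}$. Fix a rational $\Delta=\Theta(1/\sqrt{\log n})$ with $\Delta\le\min\{1,b_1/\sqrt{\log(4n)}\}$. Set
$$\theta=\Delta/36,\qquad\kappa=b\theta/24,\qquad\eta=b\kappa/24 .$$
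Thus $\eta=\Theta(1/\sqrt{\log n})$ and $\eta<1/6$.

**Lemma 3.** *Given $B\subseteq V$, we can find in polynomial time, with probability at least $\frac12$, a set $S\subseteq B$ with $\omega(S)\ge b\,\omega(B)$ and $\|\xi_u+\xi_v\|^2\ge\Delta$ for all $u,v\in S$.*

*Proof.* If $\omega(B)=0$, take $S=\emptyset$. Otherwise apply Theorem 2 to a list containing $\lfloor2n\omega_v/\omega(B)\rfloor$ copies of $\xi_v$ for each $v\in B$. The length $M$ of this list lies between $n$ and $2n$.

Replacing $J$ by $-J$ if necessary, we may assume that $J$ has at least $b_0n/2$ positive indices. Let $S$ consist of the vertices to which these indices belong. Each copy accounts for weight at least $\omega(B)/(2n)$, so $\omega(S)\ge b_0\,\omega(B)/4$. □

**Lemma 4.** *In polynomial time, with probability at least $\frac12$, we can find $\bar x\ge0$ supported on $E_0$ and $q\in[0,1]^V$ that satisfy (3), $c\cdot\bar x\le(\frac83-\eta)\,c\cdot x$, and*
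$$\max\{q_u,q_v\}\ge1-z_{uv}\qquad\text{for all }uv\in E.\tag{5}$$

*Proof.* By (1), inequality (5) holds for every edge both of whose endpoints satisfy $q_v\ge\min\{1,2y_v\}$. Let $B=\{v:|y_v-\frac12|\le\kappa\}$.

*Case 1: $\omega(V\setminus B)\ge\frac b{48}\,\omega(V)$.* Take $q_v=\min\{1,2y_v\}$, so that (5) holds. Take $\beta_v=\frac43$ on $B$ and $\beta_v=\frac43-\kappa$ elsewhere.

Only the last condition of (4) needs checking. It holds for every value of $y_v$ when $\beta_v=\frac43$. If $y_v>\frac12+\kappa$, it follows from $(\frac43-\kappa)(\frac12+\kappa)\ge\frac23$. If $y_v<\frac12-\kappa$, it follows from $(2-\beta_v)y_v\le(\frac23+\kappa)(\frac12-\kappa)\le\frac13$. Lemma 1 gives
$$c\cdot\bar x\le\Big(\frac43-\frac{b\kappa}{48}\Big)\omega(V)=\Big(\frac83-\eta\Big)c\cdot x .$$

*Case 2: $\omega(V\setminus B)<\frac b{48}\,\omega(V)$.* Take $S\subseteq B$ from Lemma 3. Then $\omega(S)\ge\frac b2\,\omega(V)$, and for $u,v\in S$,
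$$4z_{uv}=\tfrac12\|\xi_u+\xi_v\|^2-(2y_u-1)-(2y_v-1)\ge\tfrac\Delta2-4\kappa\ge4\theta.\tag{6}$$
Define
$$
q_v=\begin{cases}1-\theta& v\in S,\\ 1& v\notin S,\ y_v\ge\frac12-2\theta,\\ 2y_v&\text{otherwise,}\end{cases}
\qquad
\beta_v=\begin{cases}\frac43+3\kappa-\theta& v\in S,\\ \frac43+3\kappa& v\in B\setminus S,\\ \frac43+6\theta& v\notin B.\end{cases}
$$

We check (5). It holds when neither endpoint is in $S$, by the opening remark, and when both are, by (6). Let $u\in S$ and $v\notin S$. Either $q_v=1$, or $y_v<\frac12-2\theta$. In the latter case (1) gives $z_{uv}\ge2\theta-\kappa\ge\theta=1-q_u$.

We check (4). The first condition is immediate, and the second holds because $\frac12-2\theta\ge\frac37$. For the third, use
$$(\tfrac43+3t)(\tfrac12-t)\ge\tfrac23\qquad(0\le t\le\tfrac1{18}).$$
With $t=\kappa$ this handles $B\setminus S$. It also handles $S$, where $q_v$ is lower by $\theta$ and $\beta_vy_v$ is lower by at most $\theta$. With $t=2\theta$ it handles the vertices outside $B$ that have $q_v=1$. All remaining vertices have $q_v=2y_v\le1$ and $\beta_v\ge\frac43$.

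By Lemma 1,
$$
c\cdot\bar x=\tfrac43\omega(V)+3\kappa\,\omega(B)+6\theta\,\omega(V\setminus B)-\theta\,\omega(S)
\le\Big(\frac43+\frac{b\theta}8+\frac{b\theta}8-\frac{b\theta}2\Big)\omega(V).
$$
The right side equals $(\frac83-\frac{b\theta}2)\,c\cdot x$, and $b\theta/2\ge\eta$. □

The next theorem, proved in Section 3, rounds (GPEC) with no multiplicative loss.

**Theorem 5.** *Suppose that every edge of $E_0$ costs at most $\gamma$ and that $(\bar x,q)$ is feasible for (GPEC). Then a GPEC solution $F\subseteq E_0$ with $c(F)\le c\cdot\bar x+2r\gamma$ can be found in polynomial time.*

**Corollary 6.** *Let $E_0$ be feasible, let all its edges cost at most $\gamma>0$, and let $L$ be a cheapest feasible subset of $E_0$. In polynomial time, with probability at least $\frac12$, we can find a feasible $F\subseteq E_0$ with*
$$c(F)\le(\tfrac83-\eta)\,c(L)+5r\gamma.$$

*Proof.* Take $(\bar x,q)$ from Lemma 4. Assign each edge $e$ to an endpoint $\phi(e)$ with the larger value of $q$. Set $\bar p^i_v=p^i(\phi^{-1}(v))$ and $\bar\pi_i=\pi_i+\frac12$. By (5),
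$$\sum_v\bar p^i_v(1-q_v)=\sum_ep^i_e(1-q_{\phi(e)})\le\sum_ep^i_ez_e\le\bar\pi_i .$$
So (2) holds, and Theorem 5 gives a set $F$ of cost at most $(\frac83-\eta)(c(L)+\gamma)+2r\gamma$.

If $F$ does not dominate $e$, then $\phi(e)\notin V(F)$. Hence the $i$th penalty of $F$ is at most $\pi_i+\frac12$. Since it is an integer, it is at most $\pi_i$. □

For fixed $r$ this already gives the ratio $\frac83-\eta$. Optima with fewer than $4r$ edges are found by enumeration. Otherwise, guess the set $H$ of the $4r$ most expensive optimal edges, and let $\gamma$ be the least cost in $H$. Make $H$ free and apply Corollary 6 to $E_0=H\cup\{e:c_e\le\gamma\}$, or return $E_0$ if $\gamma=0$. The bound follows from $c(H)+5r\gamma\le\frac94c(H)$.

**Algorithm.** To remove $r$ from the exponent of $n$ we use the following theorem, proved in Section 4. Its procedure knows neither $H$ nor $L$, and it does not have to find $L'$.

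**Theorem 7.** *There is a randomized procedure* Replace *that takes an instance, integers $k\ge\max\{r,2\}$ and $N\ge r$, and a rational $\gamma>0$. It returns a set $F_1\subseteq E$ in time $k^{O(k)}$ times a polynomial in the length of its input. Suppose that $H\cup L$ is feasible, $|H|\le k$, every edge of $L$ costs at most $\gamma$, and $c(L)\le(N-r)\gamma$. Then, with probability at least $(kN)^{-O(k)}(\log(nW))^{-O(r)}$, both of the following hold:*

1. *$c(F_1)\le2c(H)$;*
2. *$F_1\cup L'$ is feasible for some set $L'$ of edges, each of cost at most $\gamma$, with $c(L')\le c(L)+6r\gamma$.*

> **Algorithm 1.** Approximation algorithm for GPEDS with $r$ budgets
>
> 1. If the edges of cost zero form a feasible set, return them.
> 2. Set $k=42r$ and $N=\lceil2k/\eta\rceil+r$.
> 3. For every $\gamma$ of the form $c_e$ or $\eta2^jc_e/k$, where $c_e>0$ and $j$ is an integer with $0\le j\le\log_2|E|$, repeat the following $(r\log(nW))^{O(r)}$ times.
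>    * Compute $F_1=\mathrm{Replace}(k,N,\gamma)$.
>    * Let $E_0=F_1\cup\{e:c_e\le\gamma\}$. Let $c'$ be zero on $F_1$ and equal to $c$ elsewhere.
>    * If $E_0$ is feasible, apply Corollary 6 to $E_0$, $c'$ and $\gamma$, and record the result.
> 4. Return the cheapest feasible set, under $c$, among $E$ and the recorded sets.

**Analysis.**

**Theorem 8.** *Algorithm 1 runs in time $(r\log(nW))^{O(r)}\ell^{O(1)}$ and always returns a feasible set. With probability at least $\frac12$, this set costs at most*
$$\Big(\frac83-\frac\eta2\Big)OPT=\Big(\frac83-\Omega\Big(\frac1{\sqrt{\log n}}\Big)\Big)OPT.$$

*Proof.* The running time and feasibility follow from the description. Assume $OPT>0$, and let $F^*$ be optimal. If $e$ is the most expensive edge of $F^*$, then $OPT/2<2^jc_e\le OPT$ for one of the values $j$ in step 3. Put $\gamma_0=\eta2^jc_e/k$.

If at least $k$ edges of $F^*$ cost more than $\gamma_0$, let $H$ consist of the $k$ most expensive ones and let $\gamma$ be the least cost in $H$. Otherwise let $\gamma=\gamma_0$ and $H=\{f\in F^*:c_f>\gamma\}$. Put $L=F^*\setminus H$. In both cases step 3 tries $\gamma$, every edge of $L$ costs at most $\gamma$, and
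$$k\gamma\le c(H)+\eta\,OPT,\qquad c(L)\le OPT\le2k\gamma/\eta\le(N-r)\gamma .$$

Theorem 7 therefore applies. Since $k=O(r)$ and $N=O(r\sqrt{\log n})$, the stated number of repetitions suffices for both subroutines to succeed in some common repetition with probability at least $\frac12$.

In that repetition, $F_1\cup L'$ is a feasible subset of $E_0$ of $c'$-cost at most $c(L)+6r\gamma$. The recorded set $F$ satisfies
$$
\begin{aligned}
c(F)&\le c(F_1)+c'(F)\\
&\le2c(H)+(\tfrac83-\eta)(c(L)+6r\gamma)+5r\gamma\\
&\le2c(H)+(\tfrac83-\eta)c(L)+\tfrac12k\gamma\\
&\le\tfrac52c(H)+(\tfrac83-\eta)c(L)+\tfrac\eta2OPT\\
&\le(\tfrac83-\tfrac\eta2)OPT. \qquad\square
\end{aligned}
$$

We have $(\ln n)^a\le a^an$ for all $a\ge1$. Hence the running time is $r^{O(r)}\ell^{O(1)}$ whenever $W\le n^{O(1)}$, and even when $\log W\le(\log n)^{O(1)}$.

## 3 Generalized partial edge cover

We prove Theorem 5. Parekh [23] examines the extreme points of the relaxation with degree constraints and one budget. We work in the matching polytope instead, where $r$ budgets confine an extreme point to a face of dimension at most $r$. This observation is standard in multi-budget optimization; see [17].

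We use the theorem of Edmonds and Johnson [15] on edge covers (see also [24]). It states that a non-negative vector on the edges of a graph dominates a convex combination of edge covers if, for every odd vertex set $U$, it has total value at least $(|U|+1)/2$ on the edges meeting $U$.

*Proof of Theorem 5.*

**A distribution of edge sets.** Extend $(V,E_0)$ by a vertex $t$ adjacent to all of $V$ and a vertex $t'$ adjacent only to $t$. Set $\bar x_{vt}=1-q_v$ and $\bar x_{tt'}=1$.

By (3), the edges meeting an odd set $U\subseteq V$ have total value at least $(|U|+1)/2$. Summing over singletons shows that the edges meeting an arbitrary $U\subseteq V$ have value at least $|U|/2$. For an odd set containing $t$ or $t'$, apply the appropriate one of these bounds to its intersection with $V$, and add the value $1$ of $tt'$. This verifies the hypothesis of the Edmonds–Johnson theorem.

Restricting the resulting edge covers to $E_0$ gives a random set $K\subseteq E_0$ with
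$$\mathbb E\,c(K)\le c\cdot\bar x,\qquad\Pr[v\notin V(K)]\le1-q_v\quad(v\in V).\tag{7}$$

**Passing to matchings.** Form a new graph $G^+$ from $(V,E_0)$ by attaching a pendant edge to each $v\in V(E_0)$. Its cost is that of the cheapest edge of $E_0$ at $v$. Every matching of $G^+$ can be converted, at no greater cost, into a subset of $E_0$ that covers all its vertices in $V$.

Conversely, take a maximal matching in a set $K\subseteq E_0$, and add the pendant edges at the unmatched vertices of $V(K)$. Each such vertex has an edge of $K$ leading to a matched vertex, and these edges are distinct. So we obtain a matching of $G^+$ that covers $V(K)$ and costs at most $c(K)$.

Consider the problem of minimizing cost over the points $m$ of the matching polytope of $G^+$ that satisfy
$$\sum_{v\in V}\bar p^i_v\,\big(1-m(\delta_{G^+}(v))\big)\le\bar\pi_i\qquad(i=1,\dots,r).\tag{8}$$
By (2) and (7), this linear program is feasible and has value at most $c\cdot\bar x$. The matching polytope has a polynomial-time separation algorithm [24], so we can compute an optimal extreme point $m$.

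**Structure of an extreme point.** Let $\Phi$ be the minimal face of the matching polytope containing $m$. Its dimension is at most $r$. Otherwise $m$ could be moved both ways within $\Phi$ without changing the left sides of (8).

The direction space of a polytope is spanned by the directions of its one-dimensional faces. So that of $\Phi$ is spanned by at most $r$ differences of adjacent matchings. The symmetric difference of two adjacent matchings is a single path or cycle. Indeed, if it had two components, exchanging one of them would express the midpoint of the pair as the midpoint of two other matchings.

Each of the spanning directions therefore changes the degrees of at most two vertices. It follows that all but at most $2r$ vertices have constant degree on $\Phi$, and each such constant is $0$ or $1$.

**Rounding.** Let $U=\{v\in V:m(\delta_{G^+}(v))>0\}$. Return a cheapest $F\subseteq E_0$ that covers $U$. It is found by a minimum cost matching computation in $G^+$. By (8), $\bar p^i(V\setminus U)\le\bar\pi_i$, so $F$ is a solution.

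The cheapest matching in $\Phi$ costs no more than $m$, and it covers all but at most $2r$ vertices of $U$. Each of those can be covered at cost at most $\gamma$. Thus $c(F)\le c\cdot\bar x+2r\gamma$. □

## 4 Replacing the expensive edges

We now prove Theorem 7. To *guess* from a list means to choose an entry uniformly at random. We analyze the run in which all guesses are correct. Any run that fails or exceeds the stated bounds is stopped and returns the empty set. Throughout, $k\ge\max\{r,2\}$, and polynomial factors in running times are omitted.

**Solutions with few edges.** We first treat a setting without the set $L$. The input consists of $E_1\subseteq E$, $Z\subseteq V$, edge weights $g^1,\dots,g^r\ge0$, and targets $R_1,\dots,R_r$. We assume that some unknown $H\subseteq E_1$ satisfies
$$|H|\le k,\qquad Z\subseteq V(H),\qquad g^i(\Gamma(H))\ge R_i\quad(i=1,\dots,r).\tag{9}$$

Inamdar et al. [19] give parameterized approximation schemes for related coverage problems with several colors. Lemma 9 is a variant with costs, proved by color coding [2] and random separation [10]. The branching on large overlaps in Lemma 10 is also in the spirit of [19].

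**Lemma 9.** *Under (9), in time $k^{O(k)}$ and with probability at least $\frac12$, we can find $F\subseteq E_1$ with $|F|\le k$, $Z\subseteq V(F)$, $c(F)\le c(H)$, and $g^i(\Gamma(F))\ge\frac23R_i$ for all $i$.*

*Proof.* Discard the indices with $R_i\le0$. Give each vertex an independent uniform label from $\{1,\dots,24rk\}$, and call it *active* if its label is at most $2k$. Assign each edge with an active endpoint to one such endpoint. Let $a_i(v)$ be the $g^i$-weight assigned to $v$.

With probability at least $(24rk)^{-2k}$, the vertices of $V(H)$, taken in a fixed order, receive the labels $1,2,\dots$. Condition on this event. An edge of $\Gamma(H)$ is assigned outside $V(H)$ only if it has an active endpoint outside $V(H)$, which has probability at most $1/(12r)$. By Markov's inequality and a union bound, with probability at least $\frac12$ we have $a_i(V(H))\ge\frac56R_i$ for all $i$.

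Define the $i$th *score* of $v$ as $\lfloor12k\,a_i(v)/R_i\rfloor$. In the event just described, each total score of $V(H)$ is at least $10k-2k=8k$.

Now select at most $k$ edges of $E_1$, one at a time. With each edge we may *credit* any of its active endpoints, provided that no label is ever credited twice. We seek a cheapest selection that covers $Z$ and whose credited vertices have all $r$ total scores at least $8k$. Dynamic programming finds one. A state records the number of edges, the credited labels, the covered part of $Z$, and the total scores capped at $8k$. There are at most $(k+1)16^k(8k+1)^r$ states.

The set $H$ gives a valid selection. In any valid selection the credited vertices are distinct, so the weight assigned to them is at least $\frac23R_i$. Repeat the experiment $k^{O(k)}$ times and keep the cheapest valid selection. □

**Lemma 10.** *Under (9), in time $k^{O(k)}$ and with probability at least $k^{-O(k)}$, we can find $F\subseteq E_1$ with $|F|\le2k$, $Z\subseteq V(F)$, $c(F)\le2c(H)$, and $g^i(\Gamma(F))\ge R_i$ for all $i$.*

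*Proof.* We maintain a set $X$ with $Z\subseteq X\subseteq V(H)$, starting from $X=Z$. In each round, let $\tilde g^i$ be $g^i$ with the weights on $\Gamma(X)$ set to zero, and let $\tilde R_i=R_i-g^i(\Gamma(X))$. Apply Lemma 9 to $X$, $\tilde g$ and $\tilde R$, obtaining $F'$.

Call $i$ *deficient* if $\tilde g^i(\Gamma(F'))<\tilde R_i$. Let $Q$ be the set of vertices $v$ such that
$$\tilde g^i(\delta(v)\cap\Gamma(F'))>\tilde R_i/(4k)\quad\text{for some deficient }i.$$
Then $|Q|\le8rk$ and $Q\cap X=\emptyset$. Guess either a vertex of $Q\cap V(H)$ or that none exists. In the first case, add the vertex to $X$ and start a new round. There are at most $2k+1$ rounds.

In the second case, every deficient $i$ satisfies $\tilde g^i(\Gamma(H)\cap\Gamma(F'))\le\tilde R_i/2$, and hence $\tilde g^i(\Gamma(H)\setminus\Gamma(F'))\ge\tilde R_i/2$. Apply Lemma 9 again, with the weights on $\Gamma(F')$ set to zero, with target $\tilde R_i/2$ for each deficient $i$, and with target zero for the others. Call the result $F''$.

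For a deficient $i$, the set $F=F'\cup F''$ dominates $\tilde g^i$-weight at least $\frac23\tilde R_i+\frac13\tilde R_i$. For the other indices $F'$ alone reaches $\tilde R_i$. Since $X\subseteq V(F')$, the set $F$ meets all the original targets. □

**Proof of Theorem 7.** The difficulty is that the usefulness of an edge depends on what the unknown set $L$ already dominates. For each $i$ we construct an edge set $D_i$ on which $L$ has little effect, and outside which the contribution of $H$ can be recovered cheaply. We then apply Lemma 10 to the sets $D_i$.

Scale the costs so that $\gamma=1$. Let $\mu_v$ be the least cost of an edge at $v$. Call $v$ *cheap* if $\mu_v\le1$. Call it *small* if $\mu_v\le1/k$, and *large* if $\mu_v>1/k$.

**Step 1: a surplus.** For each $i$, let $A_i$ maximize $p^i(\Gamma(A)\setminus\Gamma(H\cup L))$ over sets $A$ of cheap vertices with $\mu(A)\le2$. Let $\sigma_i$ be the maximum value. Put
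$$\Lambda=V(L)\cup A_1\cup\dots\cup A_r,\qquad S^+=V(H)\cup\Lambda .$$
These sets are used only in the analysis. All vertices of $\Lambda$ are cheap, and $\mu(\Lambda)\le2c(L)+2r\le2N$.

The procedure guesses $s_i$, the largest number in $\{\frac12,1,2,4,\dots\}$ not exceeding $\sigma_i+\frac12$. There are $O(\log(nW))$ possibilities for each $i$. Since $H\cup L$ is feasible,
$$p^i(\Gamma(S^+))\ge P_i+s_i-\tfrac12.\tag{10}$$
Any set $C$ of cheap vertices can be split into at most $\mu(C)+1$ parts of $\mu$-weight at most $2$. As $\sigma_i<2s_i$, this gives
$$p^i(\Gamma(C)\setminus\Gamma(S^+))\le2s_i(\mu(C)+1).\tag{11}$$

**Step 2: identifying some endpoints of $H$.** We maintain a set $Z\subseteq V(H)$, initially empty, and write $Y=V(H)\setminus Z$.

For each $i$, greedily compute a coordinatewise maximal vector $t^i$ subject to
$$0\le t^i\le p^i,\qquad t^i=0\text{ on }\Gamma(Z),\qquad t^i(\delta(v))\le32s_i\mu_v\ \text{ for all cheap }v.$$
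This is a maximal edge packing of the kind used by Bar-Yehuda and Even [7]. Let $C_i$ be the set of cheap vertices outside $Z$ whose constraint is tight, and let
$$D_i=E\setminus\Gamma(Z\cup C_i).$$
By maximality, $t^i=p^i$ on $D_i$. Hence
$$p^i(D_i\cap\Gamma(\Lambda))\le t^i(\Gamma(\Lambda))\le64Ns_i.\tag{12}$$

Next we compute a set $Q_i\subseteq V\setminus Z$ of candidates. There are two cases.

*(a) $\mu(C_i)>16N$.* Let $\tau=t^i(\Gamma(C_i))$, so that $\tau\ge16s_i\mu(C_i)$. Define
$$Q_i=\{v:t^i(\delta(v)\cap\Gamma(C_i))\ge\tau/(4k)\}.$$
Then $|Q_i|\le8k$. We claim that $Q_i$ meets $Y$. By (12), the edges meeting $\Lambda$ contribute at most $4s_i\mu(C_i)$ to $\tau$. By (11), the edges outside $\Gamma(S^+)$ also contribute at most $4s_i\mu(C_i)$. The edges meeting $Z$ contribute nothing. So the edges meeting $Y$ contribute at least $\tau/2$, and the claim follows from $|Y|\le2k$.

*(b) $\mu(C_i)\le16N$.* Each $u\in C_i$ ranks its large neighbors $v\notin Z$ by decreasing $p^i_{uv}$. It *votes* for the first $550kN$ of them, or for all of them if there are fewer. Each of its votes has weight $\mu_u$. Let $Q_i$ consist of the large vertices of $C_i$ and all vertices that receive votes of total weight more than $1/k$. Then $|Q_i|\le16kN(1+550kN)$.

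Guess either a vertex of $Y\cap\bigcup_iQ_i$ or that none exists. In the first case, add the vertex to $Z$ and repeat Step 2. After at most $2k+1$ rounds, $Y$ is disjoint from every $Q_i$.

From now on all notation refers to the last round. In that round, case (b) holds for every $i$, so (11) gives
$$p^i(\Gamma(C_i)\setminus\Gamma(S^+))\le34Ns_i.\tag{13}$$

**Step 3: the edges outside $D_i$.** Let $A'$ consist of the small vertices of $Y$ and all vertices that voted, for some $i$, for a vertex of $Y$. These vertices are cheap. Since $|Y|\le2k$ and $Y$ avoids every $Q_i$, we have $\mu(A')\le2+2r$. We claim that
$$p^i\big(\Gamma(Z\cup\Lambda\cup A')\setminus D_i\big)\ge p^i\big(\Gamma(S^+)\setminus D_i\big)-s_i/4.\tag{14}$$

Consider an edge of $\Gamma(S^+)\setminus D_i$ that does not meet $Z\cup\Lambda\cup A'$. It meets $C_i$, and it has a large endpoint $v\in Y$. Every vertex of $Y\cap C_i$ is small and therefore lies in $A'$. So $v\notin C_i$, the other endpoint $u$ lies in $C_i$, and $u\notin S^+$.

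Since $u\notin A'$, it did not vote for $v$. It therefore has $550kN$ large neighbors joined to it by edges of penalty at least $p^i_{uv}$. The set $S^+$ contains at most $2k+2kN\le4kN$ large vertices. Thus at least $546kN$ of these edges lie outside $\Gamma(S^+)$, and
$$p^i_{uv}\le\frac{p^i(\delta(u)\setminus\Gamma(S^+))}{546kN}.$$
Each $u\in C_i$ occurs with at most $2k$ vertices $v$. By (13), the edges under consideration have total penalty at most
$$\frac{2k\cdot2\cdot34Ns_i}{546kN}\le\frac{s_i}4 .$$
This proves (14).

**Step 4: targets on $D_i$.** Define
$$h_i=p^i(\Gamma(S^+)\setminus D_i)+p^i\big((D_i\cap\Gamma(\Lambda))\setminus\Gamma(H)\big),\qquad R_i^*=P_i+s_i-\tfrac12-h_i.$$
We have $p^i(\Gamma(S^+))=h_i+p^i(D_i\cap\Gamma(H))$. So (10) gives
$$p^i(D_i\cap\Gamma(H))\ge R_i^*.\tag{15}$$

By (13), the first term of $h_i$ lies between $p^i(E\setminus D_i)-34Ns_i$ and $p^i(E\setminus D_i)$. By (12), the second lies between $0$ and $64Ns_i$. Consequently one of the known numbers
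$$P_i+s_i-\tfrac12-p^i(E\setminus D_i)+js_i/4\qquad(j\in\mathbb Z,\ |j|\le256N)$$
lies in $[R_i^*-s_i/4,\,R_i^*]$. The procedure guesses such a number and calls it $R_i$.

**Step 5: avoiding overlap with $\Lambda$.** Call a vertex $v\notin V(H)$ *bad* if
$$p^i(\delta(v)\cap D_i\cap\Gamma(\Lambda))>s_i/(16k)\quad\text{for some }i.$$
By (12) there are at most $M=2048rkN$ bad vertices.

Keep each vertex independently with probability $1/(2M)$. With probability at least $\frac12(2M)^{-2k}$, all of $V(H)$ is kept and no bad vertex is kept. Assume that this happens, and let $E_1$ be the set of edges with both endpoints kept.

Let $g^i$ equal $p^i$ on $D_i$ and zero elsewhere. By (15), $H$ satisfies (9) for $E_1$, $Z$, the weights $g^i$ and the targets $R_i$. The procedure returns the set $F_1$ given by Lemma 10. When that lemma succeeds, $c(F_1)\le2c(H)$.

**Step 6: feasibility.** Form $L'$ from $L$ by adding a cheapest edge at each vertex of $A'\cup A_1\cup\dots\cup A_r$. Every added edge costs at most $1$, and
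$$c(L')\le c(L)+2+4r\le c(L)+6r.$$
The endpoints of $F_1\cup L'$ include $Z\cup\Lambda\cup A'$, so (14) bounds what this set dominates outside $D_i$.

Inside $D_i$, the set $F_1$ dominates weight at least $R_i$. The set $V(F_1)\setminus V(H)$ has at most $4k$ vertices, none of them bad. So $F_1$ dominates weight at most $s_i/4$ in $(D_i\cap\Gamma(\Lambda))\setminus\Gamma(H)$, whereas $L'$ dominates all of this set. Therefore
$$p^i(D_i\cap\Gamma(F_1\cup L'))\ge R_i+p^i\big((D_i\cap\Gamma(\Lambda))\setminus\Gamma(H)\big)-s_i/4.$$
Adding (14) gives
$$p^i(\Gamma(F_1\cup L'))\ge R_i+h_i-\frac{s_i}2\ge P_i-\frac12+\frac{s_i}4>P_i-1.$$
The left side and $P_i$ are integers, so $F_1\cup L'$ is feasible.

It remains to multiply the success probabilities. Step 1 makes $r$ guesses from lists of length $O(\log(nW))$. Steps 2 and 4 make $O(k)$ guesses from lists of length $(kN)^{O(1)}$. Step 5, including Lemma 10, succeeds with probability $(kN)^{-O(k)}$. This gives the stated bound. Apart from Lemma 10, all computations take polynomial time. □

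## 5 Prize collecting and related problems

In prize collecting EDS there is no budget, and the objective is the cost plus the penalty of the undominated edges.

**Corollary 11.** *Both $\{0,1\}$-EDS and prize collecting EDS have randomized polynomial-time $(8/3-\Omega(1/\sqrt{\log n}))$-approximations.*

*Proof.* The first problem is GPEDS with penalties in $\{0,1\}$ and budget zero. For the second, scale the objective so that the penalties are integers. Apply Theorem 8 with the budgets $0,1,2,4,\dots$ up to $2p(E)$, and keep the best result. One of these budgets lies between the penalty of an optimum and twice that penalty. □

In weighted vertex cover with $r$ budgets, we seek a minimum weight set $S\subseteq V$ with $p^i(E\setminus\Gamma(S))\le\pi_i$ for all $i$.

**Corollary 12.** *Let $0<\varepsilon\le\frac12$. GPEDS with $r$ budgets on bipartite graphs, and weighted vertex cover with $r$ budgets on all graphs, have randomized $(2+\varepsilon)$-approximations with running time $(r/\varepsilon)^{O(r/\varepsilon)}(\log(nW))^{O(r)}\ell^{O(1)}$.*

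*Proof.* Suppose that $(V,E_0)$ is bipartite. Take $\bar x=2x$ and $q_v=\min\{1,2y_v\}$. For an odd set $U$, let $U'$ be the larger of its two parts in the bipartition. Then
$$\bar x(\Gamma(U))\ge q(U')\ge q(U)-\tfrac{|U|-1}2 .$$
So (3) holds, and Corollary 6 is valid with $2$ in place of $\frac83-\eta$.

As in Theorem 8, we can enumerate a value $\Theta\in(OPT/2,OPT]$. Run Algorithm 1 with $\gamma=\varepsilon\Theta/(17r)$, $k=\lceil34r/\varepsilon\rceil$, $N=k+r$, and the number of repetitions required by Theorem 7. Let $H$ consist of the optimal edges of cost more than $\gamma$, and let $L$ consist of the other optimal edges. Since $OPT\le k\gamma$, Theorem 7 applies. A successful repetition gives cost at most
$$2c(H)+2(c(L)+6r\gamma)+5r\gamma\le(2+\varepsilon)OPT.$$

For vertex cover with weights $w$, attach to each vertex $v$ a pendant edge with cost $w_v$ and no penalties. Give every original edge the cost $3w(V)+1$. The optimum is unchanged. In a successful repetition $E_0$ contains only pendant edges, so it is bipartite and the same bound holds. By its cost, the returned set also contains only pendant edges. □

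**Limits of the guarantees.** As with vertex cover [8], the problem with $r$ budgets contains set cover on $r$ elements, already for $W=1$. Take one isolated edge for each set, let $p^i$ indicate the sets containing element $i$, and put $P_i=1$. Hence a constant ratio in time polynomial in both $r$ and $\ell$ would imply $\mathrm{NP}\subseteq\mathrm{BPP}$ [14].

The next observation explains why our saving over $8/3$ is of lower order. It follows quickly from a theorem of Bansal and Khot [6]. We include it for context and claim no novelty for it. A proof of the conjecture it assumes is given in the recent preprint [21].

**Proposition 13.** *Under the Unique Games Conjecture, GPEDS with one budget is NP-hard to approximate within any constant below $8/3$.*

*Proof.* Under the conjecture, for every $\varepsilon>0$ it is NP-hard to distinguish the following two cases for an $m$-vertex graph $K$ [6]. In the first, $K$ has two disjoint independent sets, each of size at least $(\frac12-\varepsilon)m$. In the second, every independent set has size at most $\varepsilon m$.

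For each triple $a=(a_0,a_1,a_2)\in V(K)^3$, create a triangle on the vertices $(a,j)$, $j\in\mathbb Z_3$. Its edges have cost $1$ and penalty $0$. Join $(a,j)$ to $(a',j)$ whenever $a$ and $a'$ differ only in coordinate $j$ and $a_ja'_j\in E(K)$. These edges have cost $2m^3$ and penalty $1$. The budget is zero.

In the first case, color the two independent sets with different colors. For a fully colored triple, cover the vertices $(a,j)$ for which $a_j$ and $a_{j+1}$ have different colors. This takes one edge, or none if the triple is monochromatic. For every other triple, cover the whole triangle with two edges. This solution is feasible and costs at most $(\frac34+12\varepsilon)m^3$.

In the second case, a solution of cost below $2m^3$ uses only triangle edges. When $j$ and the other two coordinates are fixed, its uncovered vertices correspond to an independent set of $K$. So at least $(1-3\varepsilon)m^3$ triangles are covered completely, each at cost at least $2$. The ratio of the two bounds tends to $8/3$ as $\varepsilon\to0$. □

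## 6 Conclusion

The reduction from partial edge domination to partial edge cover gives a ratio below $8/3$ once the covering requirements are derived from a semidefinite relaxation. Replacing the expensive edges of an optimum, instead of enumerating them, keeps this ratio for $r$ budgets. For polynomially bounded penalties it does so in fixed-parameter time.

Two questions about the running time remain. The factor $(\log(nW))^{O(r)}$ depends on $W$ only through the guesses of the scales $s_i$, and we do not know whether fixed-parameter time is possible for arbitrary penalties written in binary. We also do not know whether $r^{O(r)}$ can be lowered to $2^{O(r)}$.

## References

[1] A. Agarwal, M. Charikar, K. Makarychev, and Y. Makarychev. $O(\sqrt{\log n})$ approximation algorithms for Min UnCut, Min 2CNF Deletion, and directed cut problems. In *Proceedings of STOC*, 2005.

[2] N. Alon, R. Yuster, and U. Zwick. Color-coding. *J. ACM*, 42(4), 1995.

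[3] S. Arora, S. Rao, and U. Vazirani. Expander flows, geometric embeddings and graph partitioning. *J. ACM*, 56(2), 2009.

[4] T. Bajpai, C. Chekuri, and P. Kulkarni. Covering a few submodular constraints and applications. arXiv:2507.09879, 2025.

[5] S. Bandyapadhyay, A. Banik, and S. Bhore. On colorful vertex and edge cover problems. *Algorithmica*, 85(12), 2023.

[6] N. Bansal and S. Khot. Optimal long code test with one free bit. In *Proceedings of FOCS*, 2009.

[7] R. Bar-Yehuda and S. Even. A linear-time approximation algorithm for the weighted vertex cover problem. *J. Algorithms*, 2(2), 1981.

[8] S. K. Bera, S. Gupta, A. Kumar, and S. Roy. Approximation algorithms for the partition vertex cover problem. *Theoret. Comput. Sci.*, 555, 2014.

[9] A. Berger, T. Fukunaga, H. Nagamochi, and O. Parekh. Approximability of the capacitated $b$-edge dominating set problem. *Theoret. Comput. Sci.*, 385, 2007.

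[10] L. Cai, S. M. Chan, and S. O. Chan. Random separation: a new method for solving fixed-cardinality optimization problems. In *Proceedings of IWPEC*, 2006.

[11] R. Carr, T. Fujito, G. Konjevod, and O. Parekh. A 2 1/10-approximation algorithm for a generalization of the weighted edge-dominating set problem. *J. Comb. Optim.*, 5(3), 2001.

[12] C. Chekuri, T. Inamdar, K. Quanrud, K. Varadarajan, and Z. Zhang. Algorithms for covering multiple submodular constraints and applications. *J. Comb. Optim.*, 44, 2022.

[13] R. Dabas, S. Khuller, and E. Rivkin. Weighted partition vertex and edge cover. arXiv:2508.13055, 2025.

[14] I. Dinur and D. Steurer. Analytical approach to parallel repetition. In *Proceedings of STOC*, 2014.

[15] J. Edmonds and E. L. Johnson. Matching: a well-solved class of integer linear programs. In *Combinatorial Structures and Their Applications*. Gordon and Breach, 1970.

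[16] T. Fujito and H. Nagamochi. A 2-approximation algorithm for the minimum weight edge dominating set problem. *Discrete Appl. Math.*, 118, 2002.

[17] F. Grandoni, R. Ravi, M. Singh, and R. Zenklusen. New approaches to multi-objective optimization. *Math. Program.*, 146, 2014.

[18] E. Halperin and A. Srinivasan. Improved approximation algorithms for the partial vertex cover problem. In *Proceedings of APPROX*, LNCS 2462, 2002.

[19] T. Inamdar, P. Jain, D. Lokshtanov, A. Sahu, S. Saurabh, and A. Upasana. Satisfiability to coverage in presence of fairness, matroid, and global constraints. arXiv:2403.07328, 2024.

[20] G. Karakostas. A better approximation ratio for the vertex cover problem. *ACM Trans. Algorithms*, 5(4), 2009.

[21] OpenAI. The Unique Games Theorem. Preprint, github.com/openai/math, September 2026.

[22] O. Parekh. Edge dominating and hypomatchable sets. In *Proceedings of SODA*, 2002.

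[23] O. Parekh. Approximation algorithms for partially covering with edges. *Theoret. Comput. Sci.*, 400, 2008.

[24] A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.
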